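# On the Attainable Orders of Accuracy for Severely Ill-Posed Problems with Rational and Acoustic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best accuracy with which an element of a Sobolev ball can be recovered from an injective integral equation of the first kind with noise level $\delta$. For kernels on a torus that are ratios of trigonometric polynomials with integer coefficients, we classify the value of $\ln\ln(1/\delta)$ needed for $j$ correct digits. Up to polynomial equivalence, the functions of $j$ that arise are exactly the space constructible ones, and all of them occur in dimension two. For every $K\ge2$ we construct such a kernel in dimension one, and also a polygonal support for an acoustic source observed in three directions, for which the best accuracy has the exact order $(\underbrace{\ln\ldots\ln}_{K\text{-times}}(1/\delta))^{-p}$ for every smoothness $p>0$. The standard Tikhonov method attains this order. In neither class is there a computable rate valid for all injective equations, or an algorithm that determines $K$.

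**Keywords:** severely ill-posed problems, iterated logarithmic source conditions, optimal accuracy, rational kernel, inverse source problem.

**AMS Subject Classification:** 47A52; 65R30; 35R30; 68Q15.

## 1 Statement of Problem

Let $A:X\to Y$ be a compact injective linear operator between complex Hilbert spaces. We ask how accurately the equation

$$Ax=y \tag{1.1}$$

can be solved from data $y_\delta$ with $\|y-y_\delta\|\le\delta$. The solution is assumed to lie in the unit ball of a Sobolev space $W^p\subset X$, $p>0$, whose norm $\|\cdot\|_p$ is specified in Section 2. Put

$$\omega_p(\delta)=\sup\{\|x\|:\ \|x\|_p\le1,\ \|Ax\|\le\delta\}.$$

The least worst-case error over all methods lies between $\omega_p(\delta)$ and $2\omega_p(\delta)$. Indeed, the elements $\pm x$ in this supremum both fit $y_\delta=0$, while any element of the ball that fits the data has error at most $2\omega_p(\delta)$.

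The problem is called severely ill-posed when $A$ is infinitely smoothing, typically with exponentially decaying singular values $\sigma_l$. Write $\ln_K$ and $\exp_K$ for the $K$-fold iterates of $\ln$ and $\exp$, with $\ln_0$ the identity. Regularization theory treats such problems on the source sets

$$M^K_{p,\rho}(A)=\big\{\big(\ln_K(A^*A)^{-1}\big)^{-p}v:\ \|v\|\le\rho\big\},\qquad K=1,2,\dots, \tag{1.2}$$

where $A$ is scaled so that $\|A\|^2\le1/\exp_K(1)$.

Let us recall the history. The case $K=1$ was studied by Mair [11], Hohage [8], and Schock and Pereverzev [16], and arbitrary $K$ in [2, 17]. Solodky and Myleiko [18] allow a perturbed operator $A_h$ with $\|A-A_h\|\le h$. They take a finite rank operator $A_{h,n}$ within distance $\varepsilon$ of $A_h$, where $\varepsilon=\delta/\rho$ if $h\le\delta$ and $\varepsilon=h$ otherwise. For $x\in M^K_{p,\rho}(A)$ and small $\alpha$, the Tikhonov approximation $x_\alpha=(\alpha I+A_{h,n}^*A_{h,n})^{-1}A_{h,n}^*y_\delta$ satisfies [18, Theorem 1]

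$$\|x-x_\alpha\|\le C(p,\rho)\Big(\Big(\ln_K\frac1\alpha\Big)^{-p}+\frac{h+\delta}{\sqrt\alpha}\Big). \tag{1.3}$$

The choice $\alpha=h+\delta$ gives the order $(\ln_K\frac1{h+\delta})^{-p}$. In [18] this order is obtained by the balancing principle.

Estimate (1.3) takes (1.2) as a hypothesis, whereas in applications one knows a kernel and expects Sobolev smoothness. Which $K$, if any, belongs to a concrete equation? Exponential decay of singular values or entropy numbers shows that the accuracy is no better than a power of a single logarithm [10, 12]. It gives no estimate in the other direction, and for several inverse problems the introduction of [10] records only double logarithmic estimates. With infinitely many free Fourier coefficients one can easily make an analytic kernel as unstable as one likes. The question is therefore of interest for equations given by a finite formula.

We consider two classes of such equations, each described by finitely many integers. The first has rational kernels on a torus. The second is the recovery of an acoustic source on known polygonal lines from its far field in three directions and a band of wave numbers. We establish the following.

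1. For rational kernels we classify the attainable accuracies, up to polynomial changes of $\ln_2(1/\delta)$ and constant factors in the error (Theorem 1). For sufficiently slowly varying rates this gives a necessary and sufficient condition for being an exact order of accuracy (Theorem 2). The realization part of these theorems uses dimension two.
2. Every $K\ge2$ occurs as an exact order, both for one-dimensional rational kernels and in the acoustic problem. In these examples the Sobolev ball lies in a set (1.2), and neither $K$ nor $p$ can be improved (Theorem 3).
3. The scale (1.2) does not exhaust either class. Uniqueness implies no computable rate common to the class, and $K$ cannot be computed from the equation (Theorem 4).

Several ideas come from elsewhere. Coding counters by prime powers is due to Minsky [14], and its use for Collatz-type maps to Conway [5]. Berg and Meinardus [3] turned the Collatz map into functional equations for power series. Our polygonal lines are arranged along the closed lightning bolts of approximation theory [13], which serve to copy variables as in the work of De Loera and Onn [7]. Theorem 1 is analogous in form to the description of Dehn functions by Sapir, Birget and Rips [15].

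Throughout, $c$ and $C$ denote positive constants that may depend on the equation and on $p$, but not on $j$, $\delta$ or the elements being estimated. The sign $\asymp$ means two-sided bounds with such constants, for large values of the argument or small $\delta$.

## 2 Two Classes of Equations

*Rational kernels.* Let $X=Y=L^2(\mathbb T^d)$ with normalized measure. Put $e_n(t)=e^{in\cdot t}$ and $|n|=|n_1|+\dots+|n_d|$ for $n\in\mathbb Z^d$. We say that

$$Ax(s)=\int_{\mathbb T^d}\frac{\mathcal P(s,t)}{\mathcal Q(s,t)}\,x(t)\,dt \tag{2.1}$$

has a *rational kernel* if $\mathcal P$ and $\mathcal Q$ are finite integer combinations of the functions $e^{i(m\cdot s+n\cdot t)}$ and $\mathcal Q$ has no zeros. An example is the Poisson kernel with a rational radius, which describes downward continuation of a potential.

*Acoustic kernels.* A *wire system* $\Gamma$ is a finite family of disjoint simple polygonal lines in $\mathbb R^2$ with rational vertices. Each line is parametrized at constant speed by a map $\gamma:[0,1]\to\mathbb R^2$ and carries a source $x_\gamma\in L^2(0,1)$. Fix a bounded open interval $\Delta\subset(0,\infty)$ and the directions $\vartheta_1=(1,0)$, $\vartheta_2=(0,1)$, $\vartheta_3=(1,1)/\sqrt2$. The far field of the source for the Helmholtz equation is

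$$(Ax)_m(k)=\sum_{\gamma\in\Gamma}\int_0^1e^{-ik\vartheta_m\cdot\gamma(t)}x_\gamma(t)\,dt,\qquad k\in\Delta,\quad m=1,2,3. \tag{2.2}$$

Here $X=L^2(0,1)^\Gamma$ and $Y=L^2(\Delta)^3$. The kernel is entire in $k$, so the singular values decay faster than any geometric progression. For data of this type see [1], and for the related uniqueness question for measures on curves see [9]. In each copy of $L^2(0,1)$ we use the basis $e_0=1$, $e_n=\sqrt2\cos\pi nt$, $n\ge1$.

In both classes $W^p$ is defined by the norm

$$\|x\|_p^2=\sum(1+|n|)^{2p}|(x,e_n)|^2,$$

summed over all components, and $P_N$ is the orthogonal projector onto the frequencies $|n|\le N$. On the torus $W^p=H^p$. On an interval $W^p\subset H^p$, with equality for $0<p\le1$; see also Remark 2. We shall use the space $W^{-1}$, which on an interval is the dual of $H^1(0,1)$.

*Machines.* A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N_0$. In each state except the final one it performs one of two instructions:

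- increment a counter and pass to a prescribed state;
- test a counter, decrement it if it is positive, and pass to one of two prescribed states according to the outcome.

The input $j$ is placed in the first counter, the others being zero. These machines compute all computable functions, and their halting problem is undecidable [14]. For a machine that stops on every input we put

$$\tau(j)=1+j+(\text{number of steps on input }j),\qquad \tau_j=\max_{i\le j}\tau(i).$$

A nondecreasing integer function $S(j)\ge j$ is *space constructible* if a Turing machine computes $S(j)$ from the unary input $j$ using $O(S(j))$ tape cells.

The estimates to be proved for each of our equations are collected in one notion.

**Definition 1.** Let $T_j\ge cj$ be a nondecreasing sequence. The operator $A$ has the *profile* $T_j$ if there are integers $N_j\asymp2^j$ with the following property. For every $p>0$ there are $c,C$ such that, for all large $j$,

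$$\|P_{N_j}x\|\le4^{-pj}\|x\|+\exp_2(CT_j)\|Ax\|\qquad\text{for all }x\in X, \tag{2.3}$$

and some element $x_j$ satisfies

$$\|x_j\|\ge1,\qquad\|x_j\|_p\le C2^{pj},\qquad\|Ax_j\|\le1/\exp_2(cT_j). \tag{2.4}$$

Letting $j\to\infty$ in (2.3) shows that such an operator is injective. The property is preserved if $A$ is multiplied by a positive constant, or if $T_j$ is replaced by a nondecreasing sequence of the same order.

## 3 Auxiliary Statements

We first show that the profile determines the accuracy and the source condition.

**Lemma 1.** *Let $A$ have the profile $T_j$ and let $p>0$. Then for large $j$*

$$\omega_p(\delta)\le C2^{-pj}\ \text{ if }\ \ln_2\frac1\delta\ge CT_j,\qquad \omega_p(\delta)\ge c2^{-pj}\ \text{ if }\ \ln_2\frac1\delta\le cT_j. \tag{3.1}$$

*If $f$ is nondecreasing and $f(aT_j)\asymp2^j$ for every fixed $a>0$, then $\omega_p(\delta)\asymp f(\ln_2\frac1\delta)^{-p}$.*

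*Proof.* Let $\|x\|_p\le1$ and $\|Ax\|\le\delta$. By (2.3),

$$\|x\|\le\|P_{N_j}x\|+N_j^{-p}\le C2^{-pj}+\exp_2(C_0T_j)\delta.$$

If $\ln_2\frac1\delta\ge2C_0T_j$, the last term is at most $2^{-pj}$ for large $j$. The lower bound follows by dividing the element in (2.4) by $C2^{pj}$.

Now put $u=\ln_2\frac1\delta$. For the largest $j$ with $CT_j\le u$ we have $f(u)\le f(CT_{j+1})\le C'2^j$. For the least $j$ with $u\le cT_j$ we have $f(u)\ge f(cT_{j-1})\ge c'2^j$. It remains to apply (3.1) with these two values of $j$. □

**Lemma 2.** *Let $K\ge2$ and $\|A\|^2\le1/\exp_K(1)$. Suppose that $A$ has a profile with $\ln_{K-2}(aT_j)\asymp2^j$ for every fixed $a>0$. Then for each $p>0$ the unit ball of $W^p$ lies in $M^K_{p,\rho}(A)$ for some $\rho$.*

*Proof.* Let $\Psi_l$ be an orthonormal basis with $A^*A\Psi_l=\sigma_l^2\Psi_l$. Put $\varepsilon_j=4^{-pj}/\exp_2(CT_j)$, with $C$ from (2.3), and let $Q_j$ be the orthogonal projector onto the span of the $\Psi_l$ with $\sigma_l\le\varepsilon_j$. For $j\ge j_0$, (2.3) gives $\|Q_jP_{N_j}\|=\|P_{N_j}Q_j\|\le2\cdot4^{-pj}$. Hence

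$$\|Q_jx\|\le\|x-P_{N_j}x\|+2\cdot4^{-pj}\|x\|.$$

If $\varepsilon_{j+1}<\sigma_l\le\varepsilon_j$, then $\ln_K\sigma_l^{-2}\le\ln_{K-2}(C'T_{j+1})\le C2^j$. Therefore

$$\sum_l(\ln_K\sigma_l^{-2})^{2p}|(x,\Psi_l)|^2\le C\|x\|^2+C\sum_{j\ge j_0}4^{pj}\|Q_jx\|^2\le C\|x\|_p^2.$$

In the last step we used $\sum_{j:\,N_j<|n|}4^{pj}\le C|n|^{2p}$. □

Next we put counter machines into arithmetic form. Attach the primes $2,3,5,\dots$ to the counters. A pair $(q,n)$ with $n\ge1$ represents the state $q$, the values of the counters being the exponents of their primes in $n$. An increment is then a multiplication and a test is a divisibility test. The factor of $n$ coprime to the primes in use never changes. Let $\mathcal N$ be the set of positive integers divisible by none of the odd primes in use.

**Lemma 3.** *Let a counter machine $\mathcal M$ stop on every input, and let $\tau$ be its function defined in Section 2. One can effectively construct a counter machine $\mathcal M'$ with states $0,\dots,\ell$, where $0$ is never re-entered and $\ell$ is final, that has the following property. Let $n\in\mathcal N$, let $j$ be the exponent of $2$ in $n$, and let $(q_i,n_i)$, $0\le i\le L(n)$, be the run of $\mathcal M'$ from $(0,n)$. Put $m(n)=n_{L(n)}$. Then*

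$$c\tau(j)^2\le L(n)\le C\tau(j)^2,\qquad \frac n2\le n_i\le ne^{C\sqrt i},\qquad m(n)\ge2^{\tau(j)}. \tag{3.2}$$

*Moreover, $3\nmid m(n)$, and $m$ is injective on $\mathcal N$.*

*Proof.* Denote by $c_b$ the counter of the prime $b$, and give the counters of $\mathcal M$ the primes from $13$ on. The main program empties $c_2$, incrementing $c_5$ and the input counter of $\mathcal M$ after each decrement, and then runs $\mathcal M$. It executes between $\tau(j)$ and $3\tau(j)$ instructions.

Before each of these instructions insert a delay: increment $c_7$, move its content to $c_{11}$, and move it back. The $k$-th delay takes $4k+3$ steps. Finally, let the state $0$ be an initial test of $c_3$, which is otherwise unused. This gives the bounds for $L(n)$.

During the first $i$ steps at most $C\sqrt i$ delays begin, so all counters except $c_2$ are at most $C\sqrt i$. Also $c_2\le j$ and $c_2+c_5\ge j-1$ at all times. This gives the bounds for $n_i$. At the end $c_3=0$, $c_5=j$ and $c_7\ge\tau(j)$, which implies the remaining assertions. □

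We now pass from machines to kernels. A *progression* is a set

$$\{u_0+i_1u_1+\dots+i_ru_r:\ i_1,\dots,i_r\in\mathbb N_0\},\qquad r\ge0,$$

where the $u_k$ are vectors with nonnegative integer entries and $u_1,\dots,u_r$ are linearly independent. Let $d\le2$. A *scheme* consists of a partial map $g$ of $\mathbb N_0^d$ into itself and sets $\mathcal I,\mathcal F\subset\mathbb N_0^d$ such that:

- $\mathcal I$, $\mathcal F$ and the graph of $g$ are finite disjoint unions of progressions;
- $g$ takes no value in $\mathcal I$ and is undefined on $\mathcal F$;
- the orbit of each $n\in\mathcal I$ ends at a point $m(n)\in\mathcal F$, and $m$ is injective.

Let $R(N)$ be the maximum of $N$ and of all numbers $|g^i(n)|$ along the orbits of the points $n\in\mathcal I$ with $|n|\le N$.

**Lemma 4.** *From a scheme one can effectively construct a rational kernel on $\mathbb T^d$ whose operator has the profile $\ln R(N_j)$ for any increasing integers $N_j\asymp2^j$. If $d=1$, then $\ln(1/\sigma_l)\asymp l$.*

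*Proof.* Define

$$De_n=2^{-|n|}e_n,\qquad V_0e_n=e_{2n},\qquad V_1e_n=e_{2n+(1,\dots,1)}.$$

Let $\Pi$ and $\Phi$ be the orthogonal projectors onto the frequencies in $\mathcal I$ and in $\mathcal F$. Put $G_0e_n=2^{-2-|n|-|g(n)|}e_{g(n)}$ where $g$ is defined, and $G_0e_n=0$ elsewhere. The Hilbert–Schmidt norm of $G_0$ is at most $\frac14(\frac43)^{d/2}\le\frac13$. Set $G=DG_0D$ and $U=I-G$, so that $\|U^{-1}\|\le\frac32$, and let

$$A=V_0D(U-\Pi)+V_1D\Phi. \tag{3.3}$$

The kernel of $V_0D$ is a product of Poisson kernels. The kernels of $V_0DG$, $V_0D\Pi$ and $V_1D\Phi$ are sums over progressions. Since $|n|$ is additive on $\mathbb N_0^d$, each such sum is a multiple geometric series, whose ratios are exponentials multiplied by negative powers of $2$. Hence $A$ has a rational kernel.

For $n\in\mathcal I$ the element $\psi_n=U^{-1}e_n=\sum_iG^ie_n$ has its frequencies on the orbit of $n$. Thus

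$$\Pi\psi_n=e_n,\qquad\Phi\psi_n=\mu_ne_{m(n)},$$

where $\mu_n$ is the product of the weights $4^{-1-|n'|-|g(n')|}$ along the orbit. Fix $N=N_j$ and $R=R(N)$. A terminating orbit has no repetitions, so for $|n|\le N$ it has at most $(R+1)^2$ points. Therefore $\mu_n\ge\exp(-CR^3)$ for these $n$.

Let $x\in X$, $\varepsilon=\|Ax\|$ and $r=(U-\Pi)x$. The ranges of $V_0$ and $V_1$ are orthogonal, so $\|Dr\|\le\varepsilon$ and $\|D\Phi x\|\le\varepsilon$. From $U^{-1}r=r+U^{-1}DG_0Dr$ we get $\|DU^{-1}r\|\le2\varepsilon$. Furthermore,

$$x=\sum_{n\in\mathcal I}(x,e_n)\psi_n+U^{-1}r=\Pi x+U^{-1}G\Pi x+U^{-1}r. \tag{3.4}$$

Take the coefficient of $e_{m(n)}$ in the first equality. Since $m$ is injective, we obtain $\mu_n|(x,e_n)|\le3\cdot2^R\varepsilon$ for $n\in\mathcal I$, $|n|\le N$. Hence $\|P_N\Pi x\|\le\exp(CR^3)\varepsilon$. Also

$$\|U^{-1}G\Pi x\|\le\|D\Pi x\|\le\|P_N\Pi x\|+2^{-N}\|x\|.$$

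The second equality in (3.4) now gives

$$\|P_Nx\|\le2^{-N}\|x\|+\exp(CR^3)\|Ax\|,$$

which implies (2.3) with $T_j=\ln R$.

To prove (2.4), suppose first that $R>N$, and choose $n\in\mathcal I$, $|n|\le N$, whose orbit attains $R$. Then $\|\psi_n\|\ge1$ and $\|A\psi_n\|=\mu_n2^{-|m(n)|}\le2^{-R}$. Since $\psi_n=e_n+DG_0D\psi_n$ and $D:X\to W^p$ is bounded, $\|\psi_n\|_p\le CN^p$. So $x_j=\psi_n$ is suitable. If $R=N$, take $x_j=e_n$ with $|n|=N$ and $n\notin\mathbb N_0^d$. Then $\|Ax_j\|=2^{-R}$.

Finally, let $d=1$. Replacing the two explicit factors $D$ in (3.3) by $DP_N$ gives an operator of rank $O(N)$ at distance $O(2^{-N})$ from $A$. On the span of $e_{-1},\dots,e_{-l}$ we have $\|Ax\|\ge2^{-l}\|x\|$. Thus $2^{-l}\le\sigma_l\le Ce^{-cl}$. □

**Lemma 5.** (a) *From a counter machine that stops on every input one can effectively construct a rational kernel with $d=1$, profile $\tau_j$ and $\ln(1/\sigma_l)\asymp l$.*

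(b) *For every space constructible $S$ there is a rational kernel with $d=2$ and profile $S(j)$.*

*Proof.* In each case we exhibit a scheme and apply Lemma 4.

(a) Code the configuration $(q,n)$ of $\mathcal M'$ by $(\ell+1)n+q$, and let $g$ be the transition map. Let $\mathcal I$ consist of the codes of $(0,n)$, $n\in\mathcal N$, and let $\mathcal F$ consist of the codes with $q=\ell$. Multiplications and divisibility tests are affine on residue classes, so by Lemma 3 this is a scheme. Take $N_j=(\ell+1)2^j$. By (3.2), $\ln R(N_j)\le C\tau_j$. The inputs $n=2^i$, $i\le j$, give $\ln R(N_j)\ge c\tau_j$.

(b) We use a machine with two stacks over the alphabet $\{1,2\}$. A word $u=a_1\dots a_k$ with top letter $a_1$ is coded by $\langle u\rangle=\sum a_i2^{i-1}$. This is a bijection of all words onto $\mathbb N_0$, and $2^k-1\le\langle u\rangle\le2^{k+1}-2$. Pushing the letter $a$ is the map $n\mapsto2n+a$, popping is its inverse, and the empty stack has the code $0$.

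The machine starts in a state $0$ that is never re-entered, with an arbitrary word $u$ in the first stack and the second stack empty. It moves $u$ to the second stack, replacing each letter by a block of fixed length. These blocks represent the symbols of a Turing tape, and from then on the stacks hold the parts of the tape on the two sides of the head. The simulated Turing machine keeps $u$ on a separate track, computes $S(k)$ for the length $k$ of $u$, marks $S(k)$ cells, and stops. The greatest total length of the stacks is then of order $S(k)$, and the final configuration determines $u$.

If there are $\ell$ states, code the configuration $(q,u,v)$ by $(\ell\langle u\rangle+q,\langle v\rangle)$. The transition map, the initial configurations and the configurations in the final state form a scheme. For $N_j=\ell(2^{j+1}-2)$, the initial points with $|n|\le N_j$ correspond exactly to the words of length at most $j$. Hence $\ln R(N_j)\asymp S(j)$. □

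The next statement is a restriction that every rational kernel obeys. We use the following known fact. Sums, products, powers with unary exponent, and determinants of integer matrices belong to the class $NC^2$ [6]. They are therefore computable with work space polynomial in the logarithm of the input length [4]. The same space bound holds for a composition of a fixed number of these operations, because intermediate digits can be recomputed when they are needed.

**Lemma 6.** *For every rational kernel, in any dimension, there is an integer function $J(T)\le T+C$, computable in space polynomial in $T\in\mathbb N$, such that $\omega_1(2^{-2^T})\asymp2^{-J(T)}$.*

*Proof.* Put $L=2^T$ and $\delta=2^{-L}$. After multiplying $\mathcal P$ and $\mathcal Q$ by $\overline{\mathcal Q}$, we may assume that $0<\mathcal Q<M$ for an integer $M$. Let $A_L$ be the operator with the kernel

$$\frac{\mathcal P}M\sum_{0\le i<bL}\Big(1-\frac{\mathcal Q}M\Big)^i. \tag{3.5}$$

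For a large fixed integer $b$ we have $\|A-A_L\|\le\delta$. Since $\|x\|\le\|x\|_1$, it follows that

$$\omega_1(\delta)^{-2}=\inf_{x\ne0}\frac{\max\{\|x\|_1^2,\ \delta^{-2}\|Ax\|^2\}}{\|x\|^2}\asymp\mu:=\inf_{x\ne0}\frac{\|x\|_1^2+4^L\|A_Lx\|^2}{\|x\|^2}.$$

The function (3.5) is a trigonometric polynomial of degree less than $N=b'L$, where $b'$ is a fixed integer. In particular, $A_Le_n=0$ for $|n|\ge N$. Let $\mathsf A$ be the matrix of $A_L$ on the frequencies $|n|\le N$; its entries are rational. Then $1\le\mu\le(1+N)^2$, and $\mu$ is the least eigenvalue of

$$\mathsf H=\operatorname{diag}\big((1+|n|)^2\big)+4^L\mathsf A^{\top}\mathsf A.$$

Let $J(T)$ be the least integer $J\ge0$ for which $\mathsf H-4^JI$ is not positive definite. Then $\mu\asymp4^{J(T)}$ and $J(T)\le T+C$.

The matrix $M^{bL}\mathsf A$ has integer entries. They are obtained by sums and products from powers of $M$ and of the matrix of multiplication by $M-\mathcal Q$, truncated to degree $N$. By Sylvester's criterion, $J(T)$ is found from the signs of the leading principal minors of the integer matrices $M^{2bL}(\mathsf H-4^JI)$. All these matrices have size and entry length $L^{O(1)}$. By the fact quoted above, the computation needs space $(\ln L)^{O(1)}=T^{O(1)}$. □

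## 4 The Acoustic Construction

In (2.2) the kernel is prescribed and only the geometry is at our disposal, so the rapidly decaying weights of Lemma 4 are not available. We first construct a system of functional equations with constant coefficients and then realize it by wires.

For an integer $a\ge2$ define $S_ae_n=e_{an}$ in $L^2(0,1)$. Then $S_a^*e_n=e_{n/a}$ if $a\mid n$, and $S_a^*e_n=0$ otherwise. On $W^{-1}$ the norms of $S_a$ and $S_a^*$ are at most $1$ and $a$.

Fix a counter machine that stops on every input, take $\mathcal M'$ from Lemma 3, and put $T_j=\tau_j^2$. In $L^2(0,1)^{\ell+1}$ let $e_{q,n}$ be the function $e_n$ placed in the component $q$. Define an operator matrix $G$ as follows.

- An increment of the counter of the prime $b$, leading from $q$ to $q'$, contributes $S_b$ to the entry $(q',q)$.
- A test of that counter, leading from $q$ to $q'$ if it is positive and to $q''$ otherwise, contributes $S_b^*$ to the entry $(q',q)$ and $I-S_bS_b^*$ to the entry $(q'',q)$.

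Thus $Ge_{q_i,n_i}=e_{q_{i+1},n_{i+1}}$ along a run, and $Ge_{\ell,n}=0$. Let $\Pi$ be the projector onto the span of the $e_{0,n}$, $n\in\mathcal N$. Its only nonzero entry is the product of the operators $I-S_bS_b^*$ over the odd primes in use.

Using the above bounds for the entries, choose an integer $\lambda\ge2$ that is at least twice the norm of $G$ on $W^{-1}$. Put $U=I-\lambda^{-1}G$. For $\xi=(u,v,w)$, where $u=(u_0,\dots,u_\ell)$ and $v,w\in L^2(0,1)$, define

$$B\xi=\big(Uu-\Pi u,\quad u_\ell-(I-6S_3)v-S_3^*w,\quad w\big). \tag{4.1}$$

The unknown $u$ follows the computation. The unknown $v$ will move its final residual to a high frequency, and $w$ will remove that residual from the ends of the interval.

We also need a cut-off function. Let $\beta$ be the multiple of $\exp(-1/(1-144t^2))$, $|t|<1/12$, that has integral $1$. It belongs to the Gevrey class of order two, so $|\hat\beta(k)|\le Ce^{-c\sqrt{|k|}}$. Put $\chi=3\,\mathbf 1_{[1/3,2/3]}*\beta$. This function is smooth and supported in $[1/4,3/4]$. Since $\beta$ is even and $\int_{1/3}^{2/3}\cos3\pi nt\,dt=0$ for $n\ge1$, we have

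$$S_3^*\chi=1,\qquad|\hat\chi(k)|\le Ce^{-c\sqrt{|k|}}. \tag{4.2}$$

Finally, call a continuous piecewise linear map $\theta:[0,1]\to[0,1]$ a *zigzag* if its graph has rational vertices and its slope has a constant nonzero modulus. The push-forward $\theta_*$ is defined by $(\theta_*f,\phi)=(f,\phi\circ\theta)$. It is bounded on $L^2$ and on $W^{-1}$, because composition with $\theta$ is bounded on $L^2$ and on $H^1$.

The map $\Lambda_a(t)=\operatorname{dist}(at,2\mathbb Z)$ and its $a$ affine inverse branches $\iota_k$ are zigzags, and $e_n\circ\Lambda_a=e_{an}$. Hence

$$S_a=\frac1a\sum_{k=1}^a(\iota_k)_*,\qquad S_a^*f=(\Lambda_a)_*f=\frac1a\sum_{k=1}^af\circ\iota_k. \tag{4.3}$$

A composition of zigzags is a zigzag. So every entry of $B$ is a rational linear combination of push-forwards by zigzags.

**Lemma 7.** (a) *For $j\ge1$ and all square integrable $\xi$ we have $\|P_{2^{j-1}}\xi\|\le e^{CT_j}\|B\xi\|_{-1}$.*

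(b) *For every $p>0$ and all large $j$ there is $\xi$ such that*

$$\|\xi\|\ge1,\qquad\|\xi\|_p\le C2^{pj},\qquad B\xi=(0,0,\eta\chi e_\nu),$$

*where $0<\eta\le1$ and $\nu\ge e^{cT_j}$.*

*Proof.* For $n\in\mathcal N$ put

$$\psi_n=U^{-1}e_{0,n}=\sum_{i=0}^{L(n)}\lambda^{-i}e_{q_i,n_i}.$$

Then $1\le\|\psi_n\|\le2$, $\Pi\psi_n=e_{0,n}$, and the component $\ell$ of $\psi_n$ is $\lambda^{-L(n)}e_{m(n)}$.

(a) Write $B\xi=(r_1,r_2,r_3)$, $\varepsilon=\|B\xi\|_{-1}$ and $a_n=(u,e_{0,n})$. In $W^{-1}$ we have

$$u=\sum_{n\in\mathcal N}a_n\psi_n+U^{-1}r_1,\qquad\|U^{-1}r_1\|_{-1}\le2\varepsilon. \tag{4.4}$$

Substituting this into the second component of (4.1), we find

$$\sum_{n\in\mathcal N}a_n\lambda^{-L(n)}e_{m(n)}-(I-6S_3)v=r_2+S_3^*r_3-(U^{-1}r_1)_\ell. \tag{4.5}$$

The right-hand side has norm at most $6\varepsilon$ in $W^{-1}$.

Fix $n\in\mathcal N$ and put $m=m(n)$ and $\phi=\sum_{i\ge0}6^{-i}e_{3^im}$. Then $\|\phi\|_1\le2(1+m)$. Since $3\nmid m$, we have $6S_3^*\phi=\phi$, so $\phi$ is orthogonal to $(I-6S_3)v$. By Lemma 3 it is also orthogonal to $e_{m(n')}$ for $n'\ne n$. Pairing (4.5) with $\phi$ gives

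$$|a_n|\le12(1+m)\lambda^{L(n)}\varepsilon.$$

By (3.2), this is at most $e^{CT_j}\varepsilon$ for $n\le2^j$.

Let $N=2^{j-1}$. For $n>2^j$ we have $P_N\psi_n=0$, because $n_i\ge n/2$. Hence (4.4) yields $\|P_Nu\|\le e^{CT_j}\varepsilon$. Clearly $\|P_Nw\|\le(1+N)\varepsilon$.

It remains to estimate $v$. The function $f=(I-6S_3)v=u_\ell-r_2-S_3^*r_3$ satisfies $\|P_Nf\|\le e^{CT_j}\varepsilon$. The cosine coefficients obey $v_0=-f_0/5$ and $v_n=f_n+6v_{n/3}$ for $n\ge1$, the last term being absent if $3\nmid n$. Thus

$$\|P_Nv\|\le\sum_{3^i\le N}6^i\|P_Nf\|\le2N^2\|P_Nf\|\le e^{CT_j}\varepsilon.$$

(b) Choose $j'\le j$ with $\tau(j')=\tau_j$, and put $n=2^{j'}$, $L=L(n)$ and $m=m(n)$. Then $L\asymp T_j$. Define $a>0$ by $(6\cdot3^p)^a=\sqrt2$, and set

$$k=\lfloor aL\rfloor,\qquad\eta=\lambda^{-L}6^k,\qquad\nu=3^{k+1}m,$$

$$u=\psi_n,\qquad v=\lambda^{-L}\sum_{0\le i<k}6^ie_{3^im},\qquad w=\eta\chi e_\nu.$$

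We have $\eta\le1$ and $\nu\ge3^{aL}$. The first component of $B\xi$ vanishes. The sum defining $v$ telescopes under $I-6S_3$, which gives $u_\ell-(I-6S_3)v=\eta e_{\nu/3}$. By (4.2) and (4.3), $S_3^*w=\eta e_{\nu/3}S_3^*\chi=\eta e_{\nu/3}$. So the second component vanishes too.

Multiplication by $\chi$ is bounded on $W^p$. Using (3.2), we obtain

$$\|u\|_p\le Cn^p\sum_{i\ge0}2^{-i}e^{Cp\sqrt i}\le Cn^p,$$

$$\|v\|_p+\|w\|_p\le C2^{-L}(6\cdot3^p)^km^p\le Cn^p2^{-L/2}e^{Cp\sqrt L}\le Cn^p.$$

Since $\|\xi\|\ge\|u\|\ge1$, the lemma is proved. □

For a source $x$ on a wire system let $\pi_1x$, $\pi_2x$, $\pi_3x$ be the images of the measure $\sum_\gamma\gamma_*(x_\gamma\,dt)$ under the functions $z_1$, $z_2$, $z_1+z_2$ of the point $(z_1,z_2)$. The data (2.2) are the Fourier transforms of these three projections at $k$, $k$ and $k/\sqrt2$.

**Lemma 8.** *One can effectively construct a wire system, independent of $\Delta$, and a linear map $E$ from the vectors $\xi$ to sources on it, with the following properties. Each component of $E\xi$ is, up to sign, a component of $\xi$, and all components of $\xi$ occur. The maps $\pi_i:X\to L^2(\mathbb R)$ are bounded. If $(B\xi)_\alpha$ denotes the scalar components of $B\xi$, extended by zero, then*

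$$\|AE\xi\|\le C\max_\alpha\sup_{|k|\le C}\big|\widehat{(B\xi)_\alpha}(k)\big|. \tag{4.6}$$

*For every $x\in X$ there is $\xi$ such that*

$$\|x-E\xi\|_{-1}+\|B\xi\|_{-1}\le C\sum_{i=1}^3\|\pi_ix\|_{H^{-1}(\mathbb R)}. \tag{4.7}$$

*Proof.* 1) We make all coefficients equal to one. Multiply $B$ by a common denominator $b$. Introduce a second vector of unknowns $\xi'$, replace each term $-\theta_*\xi_i$ by $\theta_*\xi_i'$, and append the rows $\xi_i+\xi_i'$. We obtain an operator $B^+$ acting on $\zeta=(\xi,\xi')$, with

$$B^+(\xi,-\xi)=(bB\xi,0).$$

Its rows, numbered $\alpha=1,2,\dots$, are sums of terms $\theta_*\zeta_i$, with repetitions allowed. Every unknown occurs at least once.

2) To each unknown $\zeta_i$ we attach a cycle of wires. Suppose it occurs $r$ times, the $k$-th time as $(\theta_k)_*\zeta_i$ in the row $\alpha_k$. Define the heights

$$(b_0,\dots,b_{2r+2})=b_0+(0,2,4,\dots,2r,\ 2r+1,2r-1,\dots,1,\ 0).$$

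Choose the integers $b_0\ge0$ so that different cycles have no height in common. Let $M\ge5$ be an integer exceeding all heights. Put

$$a_k=a_{k+r+1}=\alpha_kM,\quad\theta_{k+r+1}=\theta_k\quad(1\le k\le r),$$

$$a_{r+1}=0,\qquad a_{2r+2}=1,\qquad\theta_{r+1}=\theta_{2r+2}=\mathrm{id}.$$

Take a rational $\kappa>0$ with $\kappa|\theta_k'|\le1/8$ for all zigzags in all cycles. In particular $\kappa\le1/8$. For $k=1,\dots,2r+2$ define two wires

$$\gamma_k^-(t)=\big(a_k+\kappa\theta_k(t),\ b_k+t/4\big),\qquad\gamma_k^+(t)=\big(a_k+b_k-b_{k-1}+\kappa\theta_k(t),\ b_{k-1}+t/4\big).$$

They are simple, have rational vertices, and are traversed at constant speed. Along each of them $z_1$, $z_2$ and $z_1+z_2$ are piecewise linear with nonzero slopes. So the maps $\pi_i$ are bounded from $X$ to $L^2(\mathbb R)$ and from $W^{-1}$ to $H^{-1}(\mathbb R)$.

3) We describe the projections. The interval $b_k+[0,1/4]$ of values of $z_2$ receives exactly the wires $\gamma_k^-$ and $\gamma_{k+1}^+$, with indices taken cyclically. Both are projected by the same affine map.

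On both $\gamma_k^\pm$ the function $z_1+z_2$ equals $a_k+b_k+\kappa\theta_k(t)+t/4$. It is strictly increasing, with range in $a_k+b_k+[0,3/8]$. The integers $a_k+b_k$ are distinct over all cycles. Indeed, those of the form $\alpha M+b_k$ are at least $M$ and are distinct modulo $M$. The remaining ones are the heights $b_0+2r+1$ and $b_0+1$ of the various cycles. Hence this interval receives only $\gamma_k^+$ and $\gamma_k^-$. These two wires lie at different heights, so all wires are disjoint.

Let $E^+\zeta$ be the source equal to $\pm\zeta_i$ on the wires $\gamma_k^\pm$ of the $i$-th cycle. Then $\pi_2E^+\zeta=\pi_3E^+\zeta=0$. In $\pi_1E^+\zeta$ the pairs $k=r+1$ and $k=2r+2$ cancel each other. The other pairs have $b_k-b_{k-1}=\pm2$ and give

$$\pi_1E^+\zeta=\sum_\alpha\big(F_{\alpha M+2}-2F_{\alpha M}+F_{\alpha M-2}\big)(B^+\zeta)_\alpha, \tag{4.8}$$

where $F_a$ is the push-forward by $t\mapsto a+\kappa t$. Put $E\xi=E^+(\xi,-\xi)$. Taking Fourier transforms in (4.8), we get (4.6).

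4) It remains to prove (4.7). Suppose that $f$ is supported in a fixed finite union of disjoint closed intervals. Restrict the measure $f\,dt$ to one of them and transfer it to $[0,1]$ by a piecewise linear homeomorphism. The result has $W^{-1}$ norm at most $C\|f\|_{H^{-1}(\mathbb R)}$. This holds because $H^1$ functions on that interval extend boundedly to functions in $H^1(\mathbb R)$ that vanish on the other intervals.

Let $\varepsilon$ be the sum in (4.7), and let $x_k^\pm$ be the components of $x$ on the $i$-th cycle. Applying this observation to $\pi_2x$ and $\pi_3x$, we obtain

$$\|x_k^-+x_{k+1}^+\|_{-1}+\|x_k^++x_k^-\|_{-1}\le C\varepsilon.$$

Put $\zeta_i=x_1^+$. Going round the cycles gives $\|x-E^+\zeta\|_{-1}\le C\varepsilon$, and hence $\|\pi_1E^+\zeta\|_{H^{-1}(\mathbb R)}\le C\varepsilon$. The intervals occurring in (4.8) are disjoint, so the same observation gives $\|B^+\zeta\|_{-1}\le C\varepsilon$. In particular $\|\xi+\xi'\|_{-1}\le C\varepsilon$ for $\zeta=(\xi,\xi')$. Since $E^+$ and $B^+$ are bounded on $W^{-1}$, we may replace $\xi'$ by $-\xi$, and (4.7) follows. □

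**Lemma 9.** *For the wire system of Lemma 8 and any band $\Delta$, the operator (2.2) has the profile $T_j=\tau_j^2$.*

*Proof.* We begin with a standard continuation estimate. If $f\in L^2(\mathbb R)$ is supported in a fixed bounded interval and $\Delta'$ is a fixed bounded open interval, then

$$\|f\|_{H^{-1}(\mathbb R)}\le CM^{-1}\|f\|+e^{CM^2}\|\hat f\|_{L^2(\Delta')},\qquad M\ge2. \tag{4.9}$$

To see this, let $Q$ be the Taylor polynomial of $\hat f$ at $0$ of degree $n-1$. For real $k$ we have $|\hat f(k)-Q(k)|\le C\|f\|(C|k|/n)^n$. Expansion in the Legendre polynomials of $\Delta'$ gives $|Q(k)|\le(CM)^n\|Q\|_{L^2(\Delta')}$ for $|k|\le M$. Therefore

$$\max_{|k|\le M}|\hat f(k)|\le(CM)^n\|\hat f\|_{L^2(\Delta')}+C\|f\|(C_1M/n)^n$$

with some $C_1\ge1$. Take $n=\lceil2C_1M\rceil$ and split the integral $\int|\hat f|^2(1+k^2)^{-1}dk$ at $|k|=M$. This proves (4.9).

Now let $N=2^{j-1}$ and $x\in X$, and take $\xi$ from (4.7). Since $P_NE=EP_N$, Lemma 7(a), (4.7) and (4.9) give

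$$\|P_Nx\|\le(1+N)\|x-E\xi\|_{-1}+C\|P_N\xi\|\le e^{C_0T_j}\big(M^{-1}\|x\|+e^{CM^2}\|Ax\|\big).$$

The choice $M=e^{(C_0+2p)T_j}$ yields (2.3).

For (2.4) take $x_j=E\xi$ with $\xi$ from Lemma 7(b). The first two bounds are immediate. By (4.2) and (4.6), $\|Ax_j\|\le C\exp(-c\sqrt\nu)$. Since $\nu\ge e^{cT_j}$, this is at most $1/\exp_2(c'T_j)$ for large $j$. □

## 5 The Main Results

For an injective operator we have $\omega_1(\delta)\to0$ as $\delta\to0$, by compactness of the ball. Define the *precision function*

$$\operatorname{pr}_A(j)=\min\big\{T\in\mathbb N:\ \omega_1(2^{-2^T})\le2^{-j}\big\}.$$

Thus about $2^{\operatorname{pr}_A(j)}$ binary digits of the data are needed for $j$ digits of the solution. Two nondecreasing unbounded functions $F_1$, $F_2$ are *polynomially equivalent* if, for some integer $C$ and all large $j$,

$$F_1(j)\le F_2(j+C)^C,\qquad F_2(j)\le F_1(j+C)^C.$$

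**Theorem 1.** (a) *The precision function of every injective operator with a rational kernel, in any dimension, is polynomially equivalent to a space constructible function.*

(b) *Conversely, for every space constructible $S$ there is an injective operator with a rational kernel on $\mathbb T^2$ such that, for large $j$,*

$$cS(j-C)\le\operatorname{pr}_A(j)\le CS(j+C).$$

*Proof.* (a) Let the function $J$ of Lemma 6 be computable in space $O(T^a)$, $a\in\mathbb N$. Put

$$T(j)=\min\{T\in\mathbb N:\ J(T)\ge j\},\qquad S(j)=(j+T(j))^a. \tag{5.1}$$

The function $S$ is nondecreasing, and trying $T=1,2,\dots$ in turn computes it in space $O(S(j))$. So it is space constructible. By Lemma 6,

$$\operatorname{pr}_A(j-C)\le T(j)\le\operatorname{pr}_A(j+C),\qquad T(j)\ge j-C.$$

Hence $S$ and $\operatorname{pr}_A$ are polynomially equivalent.

(b) Take the operator of Lemma 5(b) and apply (3.1) with $p=1$. □

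For slowly varying rates the polynomial ambiguity disappears.

**Theorem 2.** *Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, with $f(T^2)\le Cf(T)$. The following conditions are equivalent.*

(a) *In some dimension there is an injective operator with a rational kernel for which $\omega_1(\delta)\asymp f(\ln_2\frac1\delta)^{-1}$.*

(b) *There is an injective operator with a rational kernel on $\mathbb T^2$ for which $\omega_p(\delta)\asymp f(\ln_2\frac1\delta)^{-p}$ for every $p>0$.*

(c) *There is an integer function $J(T)$, computable in space polynomial in $T\in\mathbb N$, such that $f(T)\asymp2^{J(T)}$.*

*Proof.* The hypothesis implies that $f(bT^a)\asymp f(T)$ for fixed $a,b>0$, and that $f(T)=O((\ln T)^C)$. Clearly (b) implies (a), and (a) implies (c) by Lemma 6.

Assume (c), and define $T(j)$ and the space constructible function $S(j)$ by (5.1). For large $j$ we have $J(T(j)-1)<j\le J(T(j))$, so $f(T(j))\asymp2^j$. In particular $T(j)\ge j$ for large $j$. It follows that $f(bS(j))\asymp2^j$ for every fixed $b>0$. Now (b) follows from Lemmas 5(b) and 1. □

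We return to the scale (1.2).

**Theorem 3.** *Let $K\ge2$. There are a rational kernel with $d=1$ and $\ln(1/\sigma_l)\asymp l$, and a wire system independent of the band $\Delta$, such that each of the corresponding operators (2.1), (2.2) is injective and has the following properties for every $p>0$.*

(a) *The best accuracy has the exact order*

$$\omega_p(\delta)\asymp\Big(\underbrace{\ln\ldots\ln}_{K\text{-times}}\frac1\delta\Big)^{-p}. \tag{5.2}$$

(b) *If the operator is scaled so that $\|A\|^2\le1/\exp_K(1)$, the unit ball of $W^p$ lies in $M^K_{p,\rho}(A)$ for some $\rho$. It lies in no set $M^{K'}_{p',\rho'}(A)$ with $K'<K$ and $p'>0$, or with $K'=K$ and $p'>p$.*

*Proof.* Put $F_0(j)=j$ and $F_{k+1}(j)=2^{F_k(j)}$. A counter machine doubles a positive number $a$ in $\asymp a$ steps, so it passes from $a$ to $2^a$ in $\asymp2^a$ steps. Repeating this $K-1$ times gives a machine with $\tau_j\asymp F_{K-1}(j)$.

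For the rational kernel apply Lemma 5(a) to this machine. For the wire system apply Lemma 9 to the same machine if $K\ge3$. If $K=2$, apply it to a machine that halves its input and then exponentiates, so that $\tau_j^2\asymp2^j$. In every case the profile satisfies $\ln_{K-2}(aT_j)\asymp2^j$ for each fixed $a>0$. Lemma 1 with $f=\ln_{K-2}$ gives (a), and Lemma 2 gives the inclusion in (b).

Suppose that the ball lies in $M^{K'}_{p',\rho'}(A)$ with $K'\le K$. Estimate (1.3) with $A_h=A$ and $h=\alpha=\delta$ then gives $\omega_p(\delta)=O((\ln_{K'}\frac1\delta)^{-p'})$. In the cases listed this contradicts (5.2). □

**Theorem 4.** *The following statements hold both for rational kernels with $d=1$ and for wire systems.*

(a) *For every computable $F:\mathbb N\to\mathbb N$ there is an injective operator in the class such that, for each $p>0$ and all large $n$, we have $\omega_p(2^{-F(n)})\ge1/n$.*

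(b) *Fix $K\ge2$. Consider the equations in the class that are injective and satisfy (5.2) either with $K$ or with $K+1$ logarithms. No algorithm decides, from the coefficients of the kernel or the vertices of the wires, which of the two cases holds.*

*Proof.* (a) We may enlarge $F$ and assume that it is increasing. A counter machine that computes $F(2^{(j+1)^2})$ in an initially empty counter makes at least that many steps. Lemma 5(a) or Lemma 9 therefore gives an operator with a profile $T_j\ge F(2^{(j+1)^2})$. For large $n$ choose $j$ with $2^{j^2}\le n<2^{(j+1)^2}$. Then $\ln_2(2^{F(n)})\le\ln T_j\le cT_j$, and by (3.1)

$$\omega_p(2^{-F(n)})\ge c2^{-pj}\ge2^{-j^2}\ge1/n.$$

(b) Let $\mathcal M_0$ be any counter machine, started with empty counters. Construct a machine $\mathcal M$ that, on input $j$, keeps a copy of $j$ and simulates at most $j$ steps of $\mathcal M_0$. This takes $O(j+1)$ steps. If $\mathcal M_0$ has not stopped, $\mathcal M$ runs the machine used for $K$ in Theorem 3. Otherwise it runs the machine used for $K+1$.

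The machine $\mathcal M$ stops on every input, so Lemma 5(a) or Lemma 9 effectively produces an injective equation from it. By Lemma 1, this equation satisfies (5.2) with $K$ if $\mathcal M_0$ never stops, and with $K+1$ if it stops. An algorithm separating the two cases would solve the halting problem. □

*Remark 1.* By Theorem 3(b) and (1.3), the standard Tikhonov method with perturbed input data has error $O((\ln_K\frac1{h+\delta})^{-p})$ on the Sobolev balls of these equations. The choice $\alpha=h+\delta$ uses neither $p$ nor $K$. By (5.2), no method has a better order in $\delta$.

The order in $h$ is optimal in the following sense. Suppose that our $A$ is the available operator and the true injective operator is only known to lie within distance $h$ of it. Take $x_j$ from (2.4) for the least $j$ with $\ln_2\frac1h\le cT_j$. Let $Q$ be the orthogonal projector onto $x_j$, and put $A'=A(I-(1-\eta)Q)$, $0<\eta<1$. Then $A'$ is injective, $\|A'-A\|\le h$, and $\|A'x_j\|\le\delta$ for small $\eta$. Both elements $\pm x_j/(C2^{pj})$ of the ball fit the data $y_\delta=0$. So every method has error at least $c(\ln_K\frac1h)^{-p}$.

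*Remark 2.* For wire systems, (5.2) also holds on the unit ball of the full space $H^p$, without boundary conditions. Only the upper bound for $p>1$ needs comment. Interpolation gives

$$\|x-P_Nx\|\le CN^{-1}\|x\|_{H^1}\le CN^{-1}\|x\|^{1-1/p}\|x\|_{H^p}^{1/p}.$$

By Young's inequality, $\|x\|\le2\|P_Nx\|+CN^{-p}\|x\|_{H^p}$, and the proof of Lemma 1 applies. The inclusion in Theorem 3(b) is asserted only for $W^p$.

*Remark 3.* In [17, 18] the condition (1.2) is assumed. Theorem 3 derives it from Sobolev smoothness and shows that each level $K\ge2$ is needed, although the singular values of the one-dimensional examples have the same exponential type of decay for every $K$. Theorem 2 gives exact orders outside the scale as well. One of them is $(\ln^*\frac1\delta)^{-p}$, where $\ln^*u$ is the number of logarithms required to bring $u$ below $1$.

*Remark 4.* Our kernels and wire systems are specially designed, and nothing is claimed about typical ones. The classification in Theorems 1 and 2 concerns rational kernels with dimension two allowed. For $d=1$ and for wire systems we have realized the profiles $\tau_j$ and $\tau_j^2$ of counter machines, but have not described all possible profiles.

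## References

[1] A. Alzaalig, G. Hu, X. Liu and J. Sun. Fast acoustic source imaging using multi-frequency sparse data. arXiv:1712.02654, 2017.

[2] A.B. Bakushinski and M.Yu. Kokurin. *Iterative Methods for Solution of Ill-Posed Operator Equations with Smooth Operators.* Editorial URSS, Moscow, 2002. (In Russian)

[3] L. Berg and G. Meinardus. Functional equations connected with the Collatz problem. *Results Math.*, **25**:1–12, 1994.

[4] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, **6**(4):733–744, 1977.

[5] J.H. Conway. Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, pp. 49–52. University of Colorado, Boulder, 1972.

[6] S.A. Cook. A taxonomy of problems with fast parallel algorithms. *Inform. and Control*, **64**:2–22, 1985.

[7] J.A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, **17**(3):806–821, 2006.

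[8] T. Hohage. Regularization of exponentially ill-posed problems. *Numer. Funct. Anal. Optim.*, **21**(3–4):439–464, 2000.

[9] P. Jaming and K. Kellay. A dynamical system approach to Heisenberg uniqueness pairs. arXiv:1312.6236, 2013.

[10] H. Koch, A. Rüland and M. Salo. On instability mechanisms for inverse problems. *Ars Inven. Anal.*, Paper No. 7, 93 pp., 2021.

[11] B.A. Mair. Tikhonov regularization for finitely and infinitely smoothing operators. *SIAM J. Math. Anal.*, **25**(1):135–147, 1994.

[12] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, **17**(5):1435–1444, 2001.

[13] D.E. Marshall and A.G. O'Farrell. Approximation by a sum of two algebras. The lightning bolt principle. *J. Funct. Anal.*, **52**(3):353–368, 1983.

[14] M.L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, 1967.

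[15] M.V. Sapir, J.-C. Birget and E. Rips. Isoperimetric and isodiametric functions of groups. *Ann. of Math.*, **156**(2):345–466, 2002.

[16] E. Schock and S.V. Pereverzev. Morozov's discrepancy principle for Tikhonov regularization of severely ill-posed problems in finite-dimensional subspaces. *Numer. Funct. Anal. Optim.*, **21**(7–8):901–916, 2000.

[17] S.G. Solodky and A.V. Mosentsova. Unsaturable methods for solving severely ill-posed problems. *Int. J. Comput. Sci. Math.*, **2**(3):229–242, 2009.

[18] S.G. Solodky and G.L. Myleiko. About regularization of severely ill-posed problems by standard Tikhonov's method with the balancing principle. *Math. Model. Anal.*, **19**(2):199–215, 2014.
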